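\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}
\title{Generalised Singular Values of a Compact Channel:\\ A Short Proof of Finite Dimensional Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much of a communication channel can be seen by driving it from a finite dimensional space of signals? Somaraju and Trumpf studied this question for compact linear operators between normed spaces whose domain has a Schauder basis. They proved that the generalised singular values of the restrictions to the first $n$ basis vectors converge from below to those of the channel. We give a simpler proof of their theorem in full. If convergence failed, one badly approximated signal for each restriction would form a bounded sequence whose image has no convergent subsequence. The argument needs no finite nets, no perturbation step and no case distinction. It applies to any increasing sequence of subspaces with dense union, and it gives convergence uniformly in the index of the singular value.
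\end{abstract}

\section{Introduction}
The question behind this paper is whether the number of independent signals that a channel can carry is determined by finite dimensional computations. For a compact operator between Hilbert spaces, this number is read off from the singular values. For compact operators between normed spaces, Somaraju and Trumpf~\cite{ST1} introduced generalised singular values, which are the noise levels at which the number of degrees of freedom jumps. They later identified them~\cite{ST2} with the Kolmogorov numbers~\cite{Pietsch,Pinkus}.

The result that opens this theory to computation is~\cite[Th.~3.8]{ST1}: if the domain has a Schauder basis, the generalised singular values are limits of those of finite dimensional restrictions. We regard it as the main theorem of~\cite{ST1}. It has the longest proof there, and it is restated without a new proof in~\cite[Th.~3.3]{ST2}.

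The original proof treats non-existence of the approximating singular values and convergence to a wrong limit as separate cases. It then covers the image of the unit ball by a finite net, perturbs the preimages of the net points into a common finite dimensional subspace, and combines the two errors. The shortest version of this argument that we know rests on two auxiliary results. Increasing sets whose union has compact closure converge to that closure in the Hausdorff metric (see e.g.~\cite[Cor.~5.32]{Tuzhilin}), and Kolmogorov widths are continuous in that metric. The finite net, or an equivalent covering argument, is then absorbed into the first result.

Related limit theorems are known for truncations $Q_nTP_n$ of bounded operators, on Hilbert spaces~\cite{BCN} and on normed spaces~\cite{DKN,Deepesh}. The theorem for Kolmogorov numbers in~\cite[Th.~10]{Deepesh} uses the Banach--Alaoglu theorem, and it assumes that the truncating maps are contractions and that the target is a dual space. Neither assumption is available here.

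Our proof does not approximate the image of the unit ball at all. It selects one signal for each restriction, applies the triangle inequality once, and ends with the sequential definition of a compact operator. The ingredients are old. Contradicting compactness with a separated sequence goes back to F.~Riesz, and it is how~\cite[Th.~3.1]{ST1} shows that the degrees of freedom are finite. Testing the solution of a restricted problem against a constraint that it violates is the idea of cutting plane and exchange methods~\cite{Kelley,BF}. Our contribution is the observation that these two devices alone prove the approximation theorem. No result of the cited papers is used in the proof.

\subsection{Channel Model}
The transmitter functions form a normed space $X$ and the receiver functions a normed space $Y$. The spaces are both real or both complex, and need not be complete. The channel is a linear operator $T:X\to Y$ that is \emph{compact}: for each bounded sequence $(x_n)$, the sequence $(Tx_n)$ has a convergent subsequence. In particular $T$ is continuous. The admissible signals form the closed unit ball $B$ of $X$.

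For a linear subspace $S\subset X$ and a finite dimensional subspace $V\subset Y$, put
\begin{equation*}
e(S,V)=\sup_{x\in B\cap S}\dist(Tx,V),\qquad
\dist(y,V)=\inf_{v\in V}\|y-v\|.
\end{equation*}
This is the worst error of a receiver that represents signals in $V$ when the transmitter is confined to $S$. The triangle inequality gives
\begin{equation}\label{eq:tri}
\dist(y,V)-\dist(y',V)\le\|y-y'\|\qquad(y,y'\in Y),
\end{equation}
so $\dist(\cdot,V)$ is continuous.

\subsection{Outline}
Section~\ref{sec:mot} explains the idea of the proof and why projections do not give a shortcut. Section~\ref{sec:main} contains the definitions and statements, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

\section{Motivation}\label{sec:mot}
Suppose a receiver space $V$ has been designed for the signals in $S$, and an admissible signal $x$ exceeds the design error $e(S,V)$ by more than $\delta$. By~\eqref{eq:tri}, $Tx$ is then more than $\delta$ away from the image of every admissible signal in $S$. A signal that defeats the design therefore looks new at the receiver. If the designs for larger and larger $S$ were all defeated by the same margin, the channel would keep producing new outputs. A compact channel cannot do this.

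\subsection{Examples}
It is tempting to argue instead that $TP_n\to T$ in norm, where $P_n$ is the projection onto the first $n$ basis vectors. Two examples show what goes wrong. Below, $(e_j)$ denotes the standard basis of a real sequence space.

\begin{example}
Let $T:l^1\to l^1$ be the rank one operator with $Te_j=e_1$ for all $j$, as in~\cite[Ex.~3.1]{ST1}. Then $(T-TP_n)e_{n+1}=e_1$, so $TP_n$ does not converge to $T$ in norm.
\end{example}

\begin{example}
Let $T$ be the identity of the Euclidean plane, with the basis $(1,0)$, $(1,1)$. Then $P_1(a,b)=(a-b,0)$. The first singular value of $TP_1$ is $\sqrt2$, while that of $T$, and of its restriction to the first basis vector, is $1$. So projecting can overestimate a singular value.
\end{example}

\section{Main Results}\label{sec:main}
\subsection{Degrees of Freedom and Generalised Singular Values}
We first put Definitions~3.1 and~3.2 of~\cite{ST1} into our notation. Throughout, $m$ is a positive integer.

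\begin{definition}\label{def:sv}
For $\epsilon>0$, the number $\cN(\epsilon)$ of degrees of freedom of $T$ at level $\epsilon$ is the least dimension of a subspace $V\subset Y$ with $e(X,V)\le\epsilon$.\footnote{Set $\cN(\epsilon)=\infty$ if there is no such finite dimensional $V$. This does not happen for compact $T$, but we do not need that fact.} A number $s>0$ is the $m^{th}$ generalised singular value of $T$ if
\begin{equation*}
\cN(\epsilon)<m\ \text{ for all }\epsilon>s
\qquad\text{and}\qquad
\cN(\epsilon)\ge m\ \text{ for all }0<\epsilon<s.
\end{equation*}
\end{definition}

If $\cN$ equals $M$ just to the left of $s$ and $L<M$ just to the right, then $s$ receives the indices $L+1,\ldots,M$. This is the rule for repeated singular values in~\cite{ST1}.

The Kolmogorov numbers of $T$ and of its restriction to a subspace $S$ are
\begin{equation*}
d_m(T)=\inf_{\dim V<m}e(X,V),\qquad
d_m(T|_S)=\inf_{\dim V<m}e(S,V).
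\end{equation*}
They are always defined and lie between $0$ and $\|T\|$. The following identification is due to Somaraju and Trumpf~\cite[Th.~3.2]{ST2}. We include its short proof.

\begin{prop}\label{prop:kol}
Let $T$ be a compact operator between normed spaces. Its $m^{th}$ generalised singular value exists if and only if $d_m(T)>0$, and it then equals $d_m(T)$.
\end{prop}

\subsection{Finite Dimensional Approximation}
\begin{theorem}\label{thm:main}
Let $T:X\to Y$ be a compact operator between normed spaces, and let $S_1\subset S_2\subset\cdots$ be linear subspaces whose union is dense in $X$. Put $T_n=T|_{S_n}$, and write $\epsilon_m$ and $\epsilon_{m,n}$ for the $m^{th}$ generalised singular values of $T$ and $T_n$.
\begin{enumerate}
\item As $n\to\infty$, $d_m(T_n)$ increases to $d_m(T)$, uniformly in $m$.
\item If $\epsilon_m$ exists, then $\epsilon_{m,n}$ exists for all large $n$ and tends to $\epsilon_m$. Whenever $\epsilon_{m,n}$ exists, so does $\epsilon_m$, and $\epsilon_{m,n}\le\epsilon_m$.
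\end{enumerate}
\end{theorem}

If $\phi_1,\phi_2,\ldots$ is a Schauder basis of $X$, the spaces $S_n=\spn\{\phi_1,\ldots,\phi_n\}$ have dense union. Part~2 therefore contains all of~\cite[Th.~3.8]{ST1}. The weaker hypothesis and the uniformity can also be extracted from the net argument, so we claim novelty only for the proof.

\subsection{Computing Generalised Singular Values}
Theorem~\ref{thm:main} gives lower bounds but does not say when to stop. The proof suggests letting the badly approximated signals build the subspaces, as in an exchange method~\cite{BF}. Fix $m$ and $\delta>0$, and start from $E_0=\{0\}$. At step $k=0,1,\ldots$ do the following.
\begin{enumerate}
\item Choose $V_k\subset Y$ with $\dim V_k<m$ and $e(E_k,V_k)\le d_m(T|_{E_k})+\delta$.
\item If $e(X,V_k)\le e(E_k,V_k)+\delta$, stop.
\item Otherwise choose $x_{k+1}\in B$ with $\dist(Tx_{k+1},V_k)>e(E_k,V_k)+\delta$, and put $E_{k+1}=\spn\{x_1,\ldots,x_{k+1}\}$.
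\end{enumerate}

\begin{prop}\label{prop:alg}
For a compact operator $T$ between normed spaces, this procedure stops at some step $k$, and then
\begin{equation*}
d_m(T|_{E_k})\le d_m(T)\le d_m(T|_{E_k})+2\delta.
\end{equation*}
\end{prop}

No basis is needed here. Each step still requires solving optimisation problems, one of them over all of $B$, and we make no claim about their cost.

\subsection{Non-compact Operators}
Part~1 of Theorem~\ref{thm:main} can fail if $T$ is merely bounded. A standard test case for $s$-numbers (cf.~\cite{Hutton,Pietsch}) shows this.

\begin{example}
Let $T:l^1\to c_0$ be the inclusion and $S_n=\spn\{e_1,\ldots,e_n\}$. The vector $w=\frac12(e_1+\cdots+e_n)$ is at distance $\frac12$ from each of $e_1,\ldots,e_n$ in $c_0$. Taking linear combinations gives $e(S_n,\spn\{w\})\le\frac12$, so $d_2(T_n)\le\frac12$ for all $n$.

Now let $v\in c_0$ have norm $1$. Then $\|e_j-av\|\ge1$ if $|a|\ge2$, and $\|e_j-av\|\ge1-2|v_j|$ if $|a|<2$. Since $v_j\to0$, we get $e(X,\spn\{v\})\ge1$. Hence $d_2(T)=1$.
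\end{example}

\section{Conclusion}\label{sec:con}
For a compact channel between normed spaces, the restrictions to increasing subspaces with dense union recover all the generalised singular values. A persistent gap would produce admissible signals whose outputs stay apart, and compactness forbids this. The same inequality shows that an exchange procedure brackets any given Kolmogorov number of the channel, to any prescribed accuracy, in finitely many steps.

\appendix[Proofs of Theorems]
\noindent\emph{Proposition~\ref{prop:kol}.} The $m^{th}$ generalised singular value of a compact operator $T$ exists exactly when $d_m(T)>0$, and then equals $d_m(T)$.

\begin{IEEEproof}
By the definition of an infimum, $\cN(\epsilon)<m$ for $\epsilon>d_m(T)$, and $\cN(\epsilon)\ge m$ for $0<\epsilon<d_m(T)$. So $s=d_m(T)$ satisfies Definition~\ref{def:sv} if it is positive. Any other $s>0$ violates the definition at every $\epsilon$ strictly between $s$ and $d_m(T)$.
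\end{IEEEproof}

\medskip
\noindent\emph{Theorem~\ref{thm:main}.} If $T$ is compact and the subspaces $S_n$ increase and have dense union, then $d_m(T_n)$ increases to $d_m(T)$ uniformly in $m$. Consequently, if $\epsilon_m$ exists then $\epsilon_{m,n}$ exists for large $n$ and tends to $\epsilon_m$, and any $\epsilon_{m,n}$ that exists is a lower bound for $\epsilon_m$.

\begin{IEEEproof}
Enlarging $S$ cannot decrease $e(S,V)$, so $d_m(T_n)\le d_m(T_{n+1})\le d_m(T)$. If Part~1 fails, there is therefore a $\delta>0$ such that for every $n$ some $m$ satisfies $d_m(T_n)+\delta<d_m(T)$. For this $m$, choose $V_n$ with $\dim V_n<m$ and
\begin{equation*}
e(S_n,V_n)+\delta<d_m(T)\le e(X,V_n).
\end{equation*}
Then some $x\in B$ satisfies
\begin{equation}\label{eq:bad}
\dist(Tx,V_n)>e(S_n,V_n)+\delta.
\end{equation}
Shrinking $x$ slightly preserves~\eqref{eq:bad}, so the solutions with $\|x\|<1$ form a non-empty open set. Pick a solution $x_n$ in this set that belongs to the dense set $\bigcup_jS_j$.

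Fix $k$. For all large $n$ we have $x_k\in B\cap S_n$, so $\dist(Tx_k,V_n)\le e(S_n,V_n)$. By~\eqref{eq:tri} and~\eqref{eq:bad},
\begin{equation}\label{eq:sep}
\|Tx_n-Tx_k\|\ge\dist(Tx_n,V_n)-\dist(Tx_k,V_n)>\delta.
\end{equation}
Thus $(Tx_n)$ has no Cauchy subsequence, although $(x_n)$ is bounded. This contradicts compactness and proves Part~1.

By Part~1, $d_m(T)>0$ implies $d_m(T_n)>0$ for large $n$, and $d_m(T_n)>0$ implies $d_m(T)>0$. Part~2 now follows from Proposition~\ref{prop:kol} applied to $T$ and $T_n$.
\end{IEEEproof}

\medskip
\noindent\emph{Proposition~\ref{prop:alg}.} For compact $T$ the exchange procedure stops, and at the last step $d_m(T|_{E_k})\le d_m(T)\le d_m(T|_{E_k})+2\delta$.

\begin{IEEEproof}
For $1\le j\le k$ we have $x_j\in B\cap E_k$. As in~\eqref{eq:sep}, it follows that $\|Tx_{k+1}-Tx_j\|>\delta$ whenever $x_{k+1}$ is chosen. An infinite run would therefore contradict compactness. At the last step,
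\begin{equation*}
d_m(T|_{E_k})\le d_m(T)\le e(X,V_k)\le e(E_k,V_k)+\delta\le d_m(T|_{E_k})+2\delta.
\end{equation*}
\end{IEEEproof}

\end{document}
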